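# A Short Proof of the Generalization Bound for Fredholm Kernel Regularized Classifiers

Claude

*Autonomous unpublished manuscript*

Fredholm kernel regularized classifiers use unlabeled data through an empirical integral operator. Gong, Xu, and Chen (2017) bounded their excess risk by means of a deep uniform concentration inequality, obtaining rates close to $\mathcal O(l^{-1})$ for $l$ labeled samples. This letter gives an elementary proof. Convexity confines the estimator to a small ball, on which Bernstein's inequality and two finite nets give the full exponent. Three of the seven original terms are not needed. The printed statement requires two corrections, and we show that it is false if either is omitted. The variance condition must be read as the original proof uses it, and one term must be added for very small regularization parameters. The added term costs nothing in the learning rate.

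## 1 Introduction

Kernel methods learn a prediction rule by minimizing a penalized empirical risk. In Fredholm learning (Que & Belkin, 2013; Que, Belkin, & Wang, 2014), each candidate function first passes through an integral operator estimated from all the inputs, so unlabeled data help to shape the hypothesis space.

Tao, Yuan, and Song (2016) analyzed this scheme for least squares regression, and Gong, Xu, and Chen (2017) for general classification losses. Both quote a uniform inequality of Wu, Ying, and Zhou (2007), which rests on Talagrand's inequality and an entropy integral. Gong et al. also quote a ratio inequality (Zhou & Jetter, 2006) and a Bernstein inequality in Hilbert space (Smale & Zhou, 2007). General oracle inequalities for projected estimators (Steinwart, Hush, & Scovel, 2007; Schölpple, Liu, & Steinwart, 2026) concern a hypothesis space fixed before the sample is drawn.

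We prove the main theorem of Gong et al. (their theorem 1) without these results. Their argument requires a capacity exponent $s<2$. In that range, the only concentration result we quote is the scalar Bernstein inequality. A textbook Rademacher bound supplies the remaining values of $s$. Because the printed theorem is false when read literally, we prove it with the corrections explained in remarks 1 and 2.

Several ingredients are known. Steinwart and Scovel (2007) and Wu, Ying, and Zhou (2006) improved rates by iteratively shrinking a ball containing the estimator. We shrink it in one step, using the convexity argument of van de Geer (2007). Splitting a loss into a projected part and a nonnegative remainder follows Steinwart et al. (2007), and passing between two nets is a single step of chaining (Dudley, 1967). Our observation is that on the smaller ball this single step is enough.

Section 2 fixes the setting, section 3 states and proves the bounds, and section 4 concludes. The appendix contains the counterexamples.

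## 2 Preliminaries

**2.1 Classification in Learning Theory.** Let $X$ be a compact metric space and $\rho$ a distribution on $X\times\{-1,1\}$ with marginal $\rho_X$. We observe pairs $z_i=(x_i,y_i)$, $1\le i\le l$, drawn from $\rho$, and inputs $x_{l+1},\dots,x_n$ drawn from $\rho_X$, where $n=l+u$. All observations are independent. Write $Ph=\int h\,d\rho$, $P_lh=l^{-1}\sum_{i\le l}h(z_i)$, and $\|h\|_2=(Ph^2)^{1/2}$.

**Definition 1.** *A normalized classification loss is a convex function $\phi:\mathbb R\to[0,\infty)$ that has a negative derivative at $0$ and whose smallest zero is $1$.*

The expected and empirical risks of $g:X\to\mathbb R$ are
$$\mathcal E(g)=P\phi(yg(x)),\qquad \mathcal E_{\mathbf z}(g)=P_l\phi(yg(x)).$$
We compare them with those of a measurable function $f_\rho:X\to[-1,1]$. Gong et al. take the regression function. Our proof applies equally to a minimizer of $\mathcal E$, and for the least squares loss the two agree.

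Let $\pi(g)=\max\{-1,\min\{1,g\}\}$, and define the projected excess loss
$$h_g(x,y)=\phi\big(y\,\pi(g)(x)\big)-\phi\big(yf_\rho(x)\big).$$
Put $M=\phi(-1)$, and let $L$ be the Lipschitz constant of $\phi$ on $[-1,1]$. Since $\phi$ decreases on $(-\infty,1]$ and vanishes at $1$,
$$\phi(y\pi(g))\le\phi(yg),\qquad |h_g|\le M,\qquad |h_g-h_{g'}|\le L|g-g'|. \tag{2.1}$$

**2.2 Fredholm Learning Framework.** Let $\mathcal H$ be the reproducing kernel Hilbert space of a Mercer kernel $K_{\mathcal H}$ with $K_{\mathcal H}(x,x)\le\kappa_{\mathcal H}^2$, and let $\|\cdot\|$ be its norm. Let $K$ be a measurable outer kernel with $|K|\le\kappa$. The integral operator and its empirical version, written $\mathcal K_{P_X}$ and $\mathcal K_{\hat P_X}$ by Gong et al., are
$$Tf(x)=\int K(x,x')f(x')\,d\rho_X(x'),\qquad \hat Tf(x)=\frac1n\sum_{j=1}^nK(x,x_j)f(x_j).$$
The classifier is $\operatorname{sgn}(\hat Tf_{\mathbf z})$, where $f_{\mathbf z}$ minimizes over $\mathcal H$ the convex functional
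$$J(f)=\mathcal E_{\mathbf z}(\hat Tf)-\mathcal E_{\mathbf z}(f_\rho)+\lambda\|f\|^2 .$$
Subtracting $\mathcal E_{\mathbf z}(f_\rho)$ does not affect the minimizer.

By the reproducing property, $Tf(x)=\langle f,k_x\rangle$ and $\hat Tf(x)=\langle f,\hat k_x\rangle$, where
$$k_x=\int K(x,x')K_{\mathcal H}(x',\cdot)\,d\rho_X(x'),\qquad \hat k_x=\frac1n\sum_{j=1}^nK(x,x_j)K_{\mathcal H}(x_j,\cdot).$$
Thus $\|k_x\|\le\kappa\kappa_{\mathcal H}$, and with $\Delta(x)=\|\hat k_x-k_x\|$,
$$|\hat Tf(x)-Tf(x)|\le\|f\|\,\Delta(x). \tag{2.2}$$

## 3 Bounds of Generalization Error

Let $\mathcal N(G,\gamma)$ be the least size of a $\gamma$-net of $G$ in the space of bounded measurable functions with the supremum norm. Put
$$\mathcal B_r=\{f\in\mathcal H:\|f\|\le r\},\qquad \bar{\mathcal B}_1=\Big\{\sum_{j=1}^n a_jK(\cdot,x_j'):\ \sum_j|a_j|\le1,\ x_j'\in X\Big\}.$$
The constants in the following assumptions do not depend on the sample sizes.

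**Assumption 1** (capacity). For some $s,p>0$ and all $\gamma>0$,
$$\log\mathcal N(\mathcal B_1,\gamma)\le C_s\gamma^{-s},\qquad \log\mathcal N(\bar{\mathcal B}_1,\gamma)\le C_p\gamma^{-p}.$$

**Assumption 2** (approximation). For some $\beta\in(0,1]$ and all $\lambda>0$,
$$\mathcal D(\lambda):=\min_{f\in\mathcal H}\{\mathcal E(Tf)-\mathcal E(f_\rho)+\lambda\|f\|^2\}\le c_\beta\lambda^\beta .$$
We denote the minimizer by $f_\lambda$.

**Assumption 3** (variance). For some $\tau\in[0,1]$, every $g$ of the form $Tf$ or $\hat Tf$ with $f\in\mathcal H$ satisfies
$$Ph_g\ge0,\qquad Ph_g^2\le C_\tau(Ph_g)^\tau, \tag{3.1}$$
with the convention $0^0=1$.

**Remark 1.** Gong et al. print the variance condition for unprojected functions $Tf$ with $\|f\|_\infty\le1$. The proof of their proposition 4 applies it to $\pi(\hat Tf)$ for $f$ of arbitrarily large norm, and treats excess risks as nonnegative. That is condition 3.1 for $\hat Tf$, and the case of $Tf$ follows by letting $u\to\infty$. Example 1 shows that the printed condition does not suffice.

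The next proposition takes the place of the usual error decomposition.

**Proposition 1.** *Let $\mathcal S(r)=\sup_{f\in\mathcal B_r}(P-2P_l)h_{\hat Tf}$. Under assumption 3, if $f_0\in\mathcal B_r$ and $2J(f_0)+\mathcal S(r)<2\lambda r^2$, then*
$$\mathcal E(\pi(\hat Tf_{\mathbf z}))-\mathcal E(f_\rho)\le 2J(f_0)+\mathcal S(r).$$

**Proof.** The set $F=\{f:J(f)\le J(f_0)\}$ is convex and contains $f_0$ and $f_{\mathbf z}$. By equation 2.1, $P_lh_{\hat Tf}+\lambda\|f\|^2\le J(f)$. Hence every $f\in F\cap\mathcal B_r$ satisfies
$$Ph_{\hat Tf}+2\lambda\|f\|^2\le2J(f_0)+\mathcal S(r)<2\lambda r^2 .$$
Since $Ph_{\hat Tf}\ge0$, no point of $F$ has norm $r$. The segment from $f_0$ to $f_{\mathbf z}$ therefore stays in $\mathcal B_r$, and the display applies to $f_{\mathbf z}$. □

**Theorem 1.** *Let $\phi$ be a normalized classification loss with $\phi(v)\le c_q|v|^q$ for $|v|\ge1$, and let assumptions 1–3 hold. There is a constant $\hat C$ such that, for all $l\ge1$, $u\ge0$, $\lambda>0$, and $0<\delta<1$, with probability at least $1-\delta$,*
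$$\mathcal E(\pi(\hat Tf_{\mathbf z}))-\mathcal E(f_\rho)\le\hat C\log(3/\delta)\,\Lambda,$$
*where*
$$\Lambda=\lambda^{-\frac{s}{4-2\tau+\tau s}}\,l^{-\frac{2}{4-2\tau+\tau s}}+\lambda^\beta+\lambda^{\frac{(\beta-1)q}{2}}l^{-1}+\lambda^{\frac{\beta-1}{2}}n^{-\frac12}+\omega. \tag{3.2}$$
*Here $\omega=0$ if $\lambda\ge n^{-1/(1+\beta)}$ or $s\ge\min\{p,2\}$, and $\omega=1/(\lambda n)$ otherwise.*

Convexity forces $q\ge1$, and we have $\phi(v)\le M+c_q|v|^q$ for all $v$.

**Remark 2.** The bound printed by Gong et al. is equation 3.2 with $\omega$ replaced by
$$l^{-1}+\lambda^{\frac{(\beta-1)p}{2}}l^{-\frac1{2-\tau+p}}+\lambda^{\frac{\beta-1}2}n^{-1}.$$
Theorem 1 therefore implies it whenever $\omega=0$. In the remaining case the printed bound can fail, as example 2 shows. The original proof applies an inequality for a fixed class to $\hat T(\mathcal B_r)$, which depends on the labeled sample.

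No learning rate is lost. At $\lambda_0=n^{-1/(1+\beta)}$, the term $\lambda^\beta$ equals $\lambda^{(\beta-1)/2}n^{-1/2}$, and every term except $\lambda^\beta$ is nonincreasing in $\lambda$. So the printed bound at any $\lambda<\lambda_0$ is at least half its value at $\lambda_0$.

**Theorem 2.** *In the setting of theorem 1, let $u\ge l^2$ and $\lambda=l^{-\theta/\beta}$, where*
$$\theta=\min\Big\{\frac{2\beta}{(4-2\tau+\tau s)\beta+s},\ \frac{2\beta}{2\beta+(1-\beta)q}\Big\}.$$
*Then, with probability at least $1-\delta$,*
$$\mathcal E(\pi(\hat Tf_{\mathbf z}))-\mathcal E(f_\rho)\le4\hat C\log(3/\delta)\,l^{-\theta}.$$
*The second entry of $\theta$ may be replaced by $2\beta/(1+\beta)$ if $\log(3/\delta)$ is replaced by a constant multiple of $1/\delta$.*

**Remark 3.** When $\tau=\beta=1$, the exponent tends to $1$ as $s\to0$. Theorem 2 of Gong et al. has the same first entry, the second entry $2\beta/(1+\beta)$, and a third entry involving $p$, which we do not need. It prints $\lambda=l^{-\theta}$, although its calculation requires $\lambda^\beta=l^{-\theta}$. The second entries agree if $q=1$ or $\beta=1$. Otherwise their choice need not control the third term of equation 3.2, and we recover their exponent with the weaker dependence on $\delta$.

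We now fix the scales used in the proof. Let $A\ge1$ be a constant to be chosen at the end, and put
$$t=\log(4/\delta),\qquad \varepsilon=A^{1+s}t\Lambda,\qquad R=\sqrt{A/\lambda},\qquad r=R\sqrt\varepsilon,\qquad f_0=(1-\varepsilon)f_\lambda .$$
The letter $C$ denotes constants that may change from line to line but never depend on $A,l,u,\lambda$, or $\delta$.

If $\varepsilon>1$, the excess risk is at most $M\varepsilon$, and theorem 1 holds. So assume $\varepsilon\le1$. Then $\lambda\le1$ and $R\ge1$. The first term of $\Lambda$ gives $t(R^s/l)^{1/\nu}\le\varepsilon$, where $\nu=2-\tau+\tau s/2\ge1$. Since $t\ge1$,
$$tR^s\le l\varepsilon^{2-\tau+\tau s/2},\qquad\text{and in particular}\qquad t\le l\varepsilon^{2-\tau}. \tag{3.3}$$
The next three terms give
$$t\lambda^\beta\le\varepsilon,\qquad \lambda^{(\beta-1)q/2}\le l\varepsilon/t,\qquad \lambda^{(\beta-1)/2}\le\varepsilon\sqrt{n/t}. \tag{3.4}$$
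Moreover,
$$tR^2\le n\varepsilon\qquad\text{unless } p\le s<2. \tag{3.5}$$
For $s\ge2$, this follows from equation 3.3. For $s<\min\{p,2\}$, it follows from $1/(\lambda n)\le\lambda^\beta+\omega$.

Finally, let $w=\phi(yTf_\lambda)-\phi(y\pi(Tf_\lambda))\ge0$. Then $\mathcal D(\lambda)=Ph_{Tf_\lambda}+Pw+\lambda\|f_\lambda\|^2$ is a sum of nonnegative terms, so
$$\max\{Ph_{Tf_\lambda},\ Pw,\ \lambda\|f_\lambda\|^2\}\le c_\beta\lambda^\beta\le c_\beta\varepsilon. \tag{3.6}$$

**3.1 Estimation of Hypothesis Error.** We bound $\Delta$ by the classical moment count behind Khintchine's inequality.

**Lemma 1.** *With probability at least $1-e^{-t}$, we have $P\Delta+(P_l\Delta^q)^{1/q}\le C\sqrt{t/n}$.*

**Proof.** Let $x_0$ be a further independent draw from $\rho_X$. Fix $i\in\{0,\dots,l\}$, and put $\xi_j=K(x_i,x_j)K_{\mathcal H}(x_j,\cdot)-k_{x_i}$ for $1\le j\le n$. Then $\|\xi_j\|\le b:=2\kappa\kappa_{\mathcal H}$. Given $x_i$, the vectors $\xi_j$ with $j\ne i$ are independent and centered. With $m=\lceil qt\rceil$, expand
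$$(n\Delta(x_i))^{2m}=\sum_{j_1,\dots,j_{2m}}\langle\xi_{j_1},\xi_{j_2}\rangle\cdots\langle\xi_{j_{2m-1}},\xi_{j_{2m}}\rangle .$$
A term has mean zero if some index other than $i$ occurs exactly once. Each remaining term uses at most $m$ indices other than $i$. For $m\le n$, there are at most $\binom nm(m+1)^{2m}\le(4emn)^m$ such terms. For $m>n$, the last bound exceeds the total number $n^{2m}$ of terms.

Hence $\mathbb E\Delta(x_i)^{2m}\le(4emb^2/n)^m$. By Markov's inequality, with probability at least $1-e^{-m}$,
$$P\Delta^{2m}+P_l\Delta^{2m}\le2(4e^2mb^2/n)^m .$$
Since $2m\ge q\ge1$ and $t\le m\le2qt$, Jensen's inequality completes the proof. □

**Proposition 2.** *On the event of lemma 1:*

*(a) $\mathcal E_{\mathbf z}(\hat Tf_0)\le\mathcal E_{\mathbf z}(Tf_\lambda)+C\varepsilon$.*

*(b) Unless $p\le s<2$, we have $(P+2P_l)|h_{\hat Tf}-h_{Tf}|\le C\varepsilon$ for all $f\in\mathcal B_r$.*

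**Proof.** (a) Write $\hat Tf_0=(1-\varepsilon)Tf_\lambda+\varepsilon g$, where $g=(\hat T-T)f_0/\varepsilon$. Equations 2.2, 3.6, and 3.4 give $|g|\le C\sqrt{n/t}\,\Delta$. Hence $\mathcal E_{\mathbf z}(g)\le M+c_qP_l|g|^q\le C$. The claim follows because $\mathcal E_{\mathbf z}$ is convex and nonnegative.

(b) By equations 2.1, 2.2, and 3.5, the left side is at most $Lr(P+2P_l)\Delta\le C\sqrt{\varepsilon tR^2/n}\le C\varepsilon$. □

**3.2 Estimation of Sample Error.** We use Bernstein's inequality in the following form (Boucheron, Lugosi, & Massart, 2013, chapter 2). For a fixed function $h$ with $|h|\le b$ and any $v>0$, with probability at least $1-e^{-v}$,
$$(P-P_l)h\le\|h\|_2\sqrt{2v/l}+2bv/l. \tag{3.7}$$

**Lemma 2.** *Let $s\le2$, and let $G$ be a nonrandom set with $\log\mathcal N(G,\gamma)\le c\gamma^{-s}$ for $0<\gamma\le1$. With probability at least $1-2e^{-t}$, every $g\in rG$ that satisfies condition 3.1 obeys $(P-2P_l)h_g\le C\varepsilon$. Here $C$ may depend on $c$.*

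**Proof.** Put $\sigma=\varepsilon^{(1+\tau)/2}$, so that $\varepsilon\le\sigma\le r$. Take a smallest $\sigma$-net $N_1$ and a smallest $\varepsilon$-net $N_2$ of $rG$. By equation 3.3 and $(1-\tau)s/2\le1$,
$$\log|N_1|\le cR^s\varepsilon^{-\tau s/2}\le c\,l\varepsilon^{2-\tau},\qquad \log|N_2|\le cR^s\varepsilon^{-s/2}\le c\,l\varepsilon^{1-\tau}.$$

Apply equation 3.7 with $v=(c+1)l\varepsilon^{2-\tau}$ to $h_{g_1}$ for each $g_1\in N_1$. Apply it with $v=(2c+1)l\varepsilon^{1-\tau}$ to $h_{g_2}-h_{g_1}$ for each pair $(g_1,g_2)\in N_1\times N_2$ with $\|g_2-g_1\|_\infty\le2\sigma$. These differences are bounded by $2L\sigma$. Since $t\le l\varepsilon^{2-\tau}$, a union bound shows that with probability at least $1-2e^{-t}$, all these functions satisfy
$$(P-P_l)h_{g_1}\le C\big(\varepsilon^{1-\tau/2}\|h_{g_1}\|_2+\varepsilon\big),\qquad (P-P_l)(h_{g_2}-h_{g_1})\le C\sigma\varepsilon^{(1-\tau)/2}=C\varepsilon .$$

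Given $g\in rG$, choose nearest points $g_1\in N_1$ and $g_2\in N_2$. Then $\|g_2-g_1\|_\infty\le2\sigma$, $|h_g-h_{g_2}|\le L\varepsilon$, and $\|h_{g_1}\|_2\le\|h_g\|_2+L\sigma$. Adding the estimates and using $\varepsilon^{1-\tau/2}\sigma\le\varepsilon$ gives
$$(P-P_l)h_g\le C\big(\varepsilon^{1-\tau/2}\|h_g\|_2+\varepsilon\big).$$
By condition 3.1 and $(Ph_g)^\tau\varepsilon^{1-\tau}\le Ph_g+\varepsilon$, the right side is at most
$$C\sqrt{\varepsilon(Ph_g+\varepsilon)}\le\tfrac12Ph_g+C\varepsilon.$$
Rearranging proves the lemma. □

**Proposition 3.** *With probability at least $1-4e^{-t}$, the event of lemma 1 occurs and*
$$\text{(a)}\quad \mathcal E_{\mathbf z}(Tf_\lambda)-\mathcal E_{\mathbf z}(f_\rho)\le C\varepsilon,\qquad\qquad\text{(b)}\quad \mathcal S(r)\le C\varepsilon .$$

**Proof.** (a) The left side is $P_l\psi$, where $\psi=h_{Tf_\lambda}+w$. Equations 3.6 and 3.4 give
$$0\le w\le M+c_q(\kappa\kappa_{\mathcal H}\|f_\lambda\|)^q\le Cl\varepsilon/t.$$
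Together with equations 3.1, 3.3, and 3.6, this yields
$$P\psi\le C\varepsilon,\qquad |\psi|\le Cl\varepsilon/t,\qquad P\psi^2\le C\varepsilon^\tau+2\|w\|_\infty Pw\le Cl\varepsilon^2/t .$$
Now apply equation 3.7 to $-\psi$ with $v=t$.

(b) If $p\le s<2$, apply lemma 2 to $G=\kappa_{\mathcal H}\bar{\mathcal B}_1$. This proves the claim, because $rG$ contains $\hat T(\mathcal B_r)$ for every sample.

Otherwise, by proposition 2(b), it suffices to show that $(P-2P_l)h_{Tf}\le C\varepsilon$ on $\mathcal B_r$. For $s\le2$, this is lemma 2 with $G=T(\mathcal B_1)$, whose hypothesis holds because $\|Tf\|_\infty\le\kappa\|f\|_\infty$.

For $s>2$, let $\zeta_1,\dots,\zeta_l$ be independent random signs. We use two standard facts (Shalev-Shwartz & Ben-David, 2014, theorem 26.5 and lemma 26.9). First, for a fixed class of functions bounded by $M$ and for $t\ge1$, with probability at least $1-e^{-t}$,
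$$\sup_h(P-P_l)h\le\frac2l\,\mathbb E\sup_h\sum_i\zeta_ih(z_i)+2M\sqrt{t/l}.$$
Second, $\mathbb E\sup_a\sum_i\zeta_i\varphi_i(a_i)\le L\,\mathbb E\sup_a\sum_i\zeta_ia_i$ for $L$-Lipschitz maps $\varphi_i$, where $a$ ranges over a bounded subset of $\mathbb R^l$. These facts give
$$\sup_{f\in\mathcal B_r}(P-P_l)h_{Tf}\le\frac{2Lr}{l}\,\mathbb E\Big\|\sum_i\zeta_ik_{x_i}\Big\|+2M\sqrt{t/l}\le C\sqrt{tR^2/l}\le C\varepsilon .$$
Here we used $\mathbb E\|\sum_i\zeta_ik_{x_i}\|^2\le l\kappa^2\kappa_{\mathcal H}^2$ and equation 3.3. Since $Ph_{Tf}\ge0$, we have $(P-2P_l)h_{Tf}\le2(P-P_l)h_{Tf}$, and the claim follows.

The failure probabilities are at most $e^{-t}$ for lemma 1, $e^{-t}$ for part a, and a further $2e^{-t}$ for part b. □

**Proof of Theorem 1.** By propositions 2(a) and 3 and equation 3.6, with probability at least $1-\delta$,
$$2J(f_0)+\mathcal S(r)\le C_0\varepsilon,$$
where $C_0$ does not depend on $A$. Choose $A=1+c_\beta+C_0$. Since $\lambda r^2=A\varepsilon$, we have $f_0\in\mathcal B_r$ and $C_0\varepsilon<2\lambda r^2$. Proposition 1 bounds the excess risk by $C_0\varepsilon=C_0A^{1+s}t\Lambda$, and $t\le2\log(3/\delta)$. □

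**Proof of Theorem 2.** Since $q\ge1$, we have $\theta\le2\beta/(1+\beta)$, so $\lambda^{1+\beta}\ge l^{-2}\ge1/n$. Thus $\omega=0$, and the fourth term of $\Lambda$ is at most $\lambda^\beta$. The two entries of $\theta$ ensure the same for the first and third terms. Hence $\Lambda\le4\lambda^\beta=4l^{-\theta}$.

For the last assertion, note that the third term of $\Lambda$ was used only to bound $w$ in proposition 3(a). Delete that term and take $t=4/\delta$. Apply equation 3.7 to $-h_{Tf_\lambda}$ alone. By Markov's inequality, $P_lw\le tc_\beta\lambda^\beta\le c_\beta\varepsilon$ with probability at least $1-1/t$. The rest of the proof is unchanged, and the total failure probability is at most $4e^{-t}+1/t\le\delta$. □

## 4 Conclusion

The generalization bound for Fredholm kernel regularized classifiers follows from convexity, a moment count, and Bernstein's inequality on two nets, with a Rademacher bound added when $s>2$. The proof accounts for the dependence of the operator on the labeled inputs, and it does not need $\phi'$ to be bounded. When $s<\min\{p,2\}$, some correction for small $\lambda$ is unavoidable. We have not determined whether $1/(\lambda n)$ is the smallest one.

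## Appendix: Counterexamples to the Printed Statement

These examples are not used in the proofs above. In both, $n=l^2$, and $f_\rho$ is both the regression function and a minimizer of $\mathcal E$. The printed bound is the one described in remark 2.

**Example 1** (the printed variance condition is too weak). Let $X$ be a single point, with $K_{\mathcal H}=1$, $K=1/8$, and $\operatorname{Prob}(y=1)=3/4$. Then $f_\rho=1/2$ and $Tf=\hat Tf=f/8$. Take
$$\phi(v)=(1-v)_++2(-v-\tfrac14)_++(-v-\tfrac12)_+^4,$$
so that $q=4$. We have $\mathcal E(v)=1-v/2$ on $[-\frac14,\frac14]$ and $\mathcal E(v)=\frac78+\frac14(v-\frac12)_+^4$ on $[\frac14,1]$.

For $|f|\le1$, the excess risk of $Tf$ is at least $1/16$. The printed variance condition therefore holds with $\tau=1$, and the Tsybakov condition accompanying it holds with exponent $1$. Assumption 1 holds with $s=p=1/10$. Taking $f=4$ gives assumption 2 with $\beta=1$. For $\lambda=1/l$, the printed bound is $\mathcal O(l^{-9/10})$.

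Let $3/4+\zeta$ be the fraction of positive labels. On $(\frac12,1)$, the derivative of $J$ with respect to $v=f/8$ is
$$-4\zeta+(1-4\zeta)(v-\tfrac12)^3+128v/l .$$
By the central limit theorem, the probability that $\zeta\ge l^{-1/2}$ has a positive limit. On this event, for large $l$, the derivative is negative at $v=\frac12+l^{-1/6}$. The minimizer lies to the right of that point, so its projected excess risk is at least $l^{-2/3}/4$. This contradicts the printed bound for small fixed $\delta$.

**Example 2** (the printed bound fails for very small $\lambda$). Let $X=\{0,1,2,\dots,\infty\}$ be the one-point compactification of the nonnegative integers. Put
$$\rho_X(\{0\})=\tfrac12,\qquad \rho_X(\{k\})=\tfrac12\big(k^{-1/10}-(k+1)^{-1/10}\big)\quad(k\ge1).$$
The label is a fair sign at $0$ and equals $1$ elsewhere. Use the hinge loss $\phi(v)=(1-v)_+$.

Let $\mathcal H$ consist of the functions $f=(a,b)$ equal to $a$ at $0$ and to $b$ elsewhere, with $\|f\|^2=a^2+b^2$. Take the continuous outer kernel with $K(x,0)=1$ for all $x$, $K(k,k)=1/k$ for $1\le k<\infty$, and all other values zero. If $\mu$ is the empirical distribution of the $n$ inputs, then
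$$\hat Tf(0)=a\mu(0),\qquad \hat Tf(k)=a\mu(0)+b\mu(k)/k\quad(k\ge1).$$

Taking $f=(2,0)$ gives assumption 2 with $\beta=1$. Both forms of the variance condition hold with $\tau=0$, and the Tsybakov condition holds with exponent $0$. Since $\mathcal H$ is two-dimensional, we may take $s=1/46$. Only $\mathcal O(1/\gamma)$ coefficients of a function in $\bar{\mathcal B}_1$ matter at accuracy $\gamma$, so we may take $p=2$. For $\lambda=l^{-46}$, the printed bound is $\mathcal O(l^{-1/4})$.

Let $N$ be the number of labeled inputs equal to $0$. With probability tending to $1/2$, a strict majority of them have label $-1$ and all labeled inputs are at most $l^{20}$. On this event, every $f$ with $a\ge0$ has $\mathcal E_{\mathbf z}(\hat Tf)\ge N/l$.

In contrast, $f=(-1/\mu(0),\,2l^{22})$ gives $\hat Tf(0)=-1$ and $\hat Tf\ge1$ at all other labeled inputs. Its empirical risk is at most $(N-1)/l$, and its penalty is at most $5l^{-2}$. So for $l>5$, the minimizer $f_{\mathbf z}$ has $a<0$.

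Consequently, $\hat Tf_{\mathbf z}$ is negative at every positive integer missing from the sample. The masses $\rho_X(\{k\})$ decrease in $k$, so these integers have total mass at least $\frac12(n+1)^{-1/10}$. The projected excess risk is therefore at least a constant multiple of $l^{-1/5}$. This contradicts the printed bound for $\delta=1/4$.

## References

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities: A nonasymptotic theory of independence*. Oxford: Oxford University Press.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.*, *1*, 290–330.

Gong, T., Xu, Z., & Chen, H. (2017). Generalization analysis of Fredholm kernel regularized classifiers. *Neural Comput.*, *29*, 1879–1901.

Que, Q., & Belkin, M. (2013). Inverse density as an inverse problem: The Fredholm equation approach. In *Advances in neural information processing systems*, *26*.

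Que, Q., Belkin, M., & Wang, Y. (2014). Learning with Fredholm kernels. In *Advances in neural information processing systems*, *27*.

Schölpple, M., Liu, F., & Steinwart, I. (2026). *Self-regularized learning methods*. arXiv:2603.17160.

Shalev-Shwartz, S., & Ben-David, S. (2014). *Understanding machine learning: From theory to algorithms*. Cambridge: Cambridge University Press.

Smale, S., & Zhou, D. (2007). Learning theory estimates via integral operators and their approximations. *Constr. Approx.*, *26*, 153–172.

Steinwart, I., Hush, D., & Scovel, C. (2007). An oracle inequality for clipped regularized risk minimizers. In *Advances in neural information processing systems*, *19*.

Steinwart, I., & Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.*, *35*, 575–607.

Tao, Y., Yuan, P., & Song, B. (2016). *Error analysis of regularized least-square regression with Fredholm kernel*. arXiv:1611.06670.

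van de Geer, S. (2007). On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. *IMS Lecture Notes Monogr. Ser.*, *55*, 121–134.

Wu, Q., Ying, Y., & Zhou, D. (2006). Learning rates of least-square regularized regression. *Found. Comput. Math.*, *6*, 171–192.

Wu, Q., Ying, Y., & Zhou, D. (2007). Multi-kernel regularized classifiers. *J. Complexity*, *23*, 108–134.

Zhou, D., & Jetter, K. (2006). Approximation with polynomial kernels and SVM classifiers. *Adv. Comput. Math.*, *25*, 323–344.
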